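# The Limiting Distribution of the Smallest Maximal Deviation of Histogram Type Density and Hazard Rate Estimates

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Let $Y_1<\dots<Y_n$ be the ordered values of a random sample from a d.f. $F$ with density $f$, let $F_n$ be the empirical d.f., and let $k=k_n$ be positive integers. Give the block $[Y_j,Y_{j+k}]$ the height

$$f_{n,j}=\frac{k/n}{Y_{j+k}-Y_j}. \tag{1.1}$$

Van Ryzin (1973) estimates $f(x)$ by $f_{n,A_n(x)}$. In the formulation of Liu and Van Ryzin (1986), $A_n(x)$ may be any measurable function of the sample with values in

$$\mathcal A_n(x)=\{j:\ 1\le j\le n-k,\ Y_j\le x\le Y_{j+k}\}. \tag{1.2}$$

We call such a function a *rule*.

Liu and Van Ryzin study the rules that put a fixed fraction $\alpha$ of the block to the right of $x$. When the bias is negligible, $k^{1/2}$ times the maximal relative error on a compact interval $J$ is about $(2\log(n/k))^{1/2}$, and its limit law is the same for every $\alpha$. This suggests that the position of the block is immaterial. We ask how small the maximal deviation can be when all rules are allowed.

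Call the smallest value $M_n$. For $f$ positive and twice continuously differentiable near $J$, and $(\log n)^3\ll k\ll n$, we find the following.

1. If $k=O(n^{2/3})$, then $M_n$ is about $(\log(n/k))^{1/2}$ and has a double exponential limit law. The bias due to $f'$ enters the norming constants, and it makes $M_n$ *smaller*.
2. If $f$ has critical points in $J$, all interior and nondegenerate, this law persists for $k=o(n^{4/5})$. When $k/n^{4/5}$ has a positive finite limit, the logarithm disappears: $M_n$ itself converges in law, and the limit has an atom at zero.
3. If $f'$ has no zero in $J$, then $M_n$ collapses at an explicit threshold of order $n^{2/3}(\log n)^{1/3}$. For $n^{2/3}\log n\le k=o(n/\log n)$ a third limit law holds, with relative errors of order $k^{-1}\log n$.

When $f'''$ is bounded, the first two results are attained by a rule that does not use $f$.

Maximal deviations of kernel and nearest neighbor estimates were treated by Bickel and Rosenblatt (1973) and Mack (1982). Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) let the data choose the width of the window, but not its position. In the absence of bias, the leading term $(\log(n/k))^{1/2}$ can be derived from the functional laws of Deheuvels and Mason (1992), which do not give limit distributions. The shortest block containing $x$ defines the shorth plot, studied for $k$ proportional to $n$ by Einmahl, Gantner and Sawitzki (2010).

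Our problem leads to the maximum of the moving minimum of a Gaussian process. For the minimum over one fixed interval see Slepian (1961), Adler, Moldavskaya and Samorodnitsky (2014), and Hashorva and Novikov (2026). For moving windows and certain nonstationary processes, Dębicki, Hashorva and Ji (2016) obtain exact asymptotics when the window shrinks and logarithmic asymptotics when it does not. We need exact asymptotics for a window of fixed length, and obtain them from an identity (Lemma 3).

Section IV carries the limit theorems over to the hazard rate.

## II. Main Results

Let $J=[a,b]$ with $a<b$, and $J_\delta=[a-\delta,b+\delta]$ with $\delta>0$. We assume throughout that

$$f>0 \text{ and } f'' \text{ is continuous on } J_\delta,\qquad k/n\to0,\qquad (\log n)^3=o(k). \tag{2.1}$$

Put $Q_{n,j}(x)=k^{1/2}(f_{n,j}/f(x)-1)$ and

$$M_n=\sup_{x\in J}\min_{j\in\mathcal A_n(x)}|Q_{n,j}(x)|,\qquad M_n^\pm=\sup_{x\in J}\min_{j\in\mathcal A_n(x)}\big(\pm Q_{n,j}(x)\big). \tag{2.2}$$

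Every rule has maximal deviation at least $M_n$, and a rule that may depend on $f$ attains it. The variable $M_n^+$ is the largest overestimate made by the longest block, and $M_n^-$ is the largest underestimate made by the shortest.

Some results require that

$$f' \text{ has at least one zero in } J, \text{ and each such zero } x_i \text{ satisfies } a<x_i<b,\ f''(x_i)\ne0. \tag{2.3}$$

The zeros are then finite in number. Write $\gamma_i=|f''(x_i)|/f^3(x_i)$ and $\kappa_n=k^{5/2}/n^2$, and define

$$N_n=\frac nk\int_J\exp\Big\{-\frac{k^3f'(x)^2}{4n^2f(x)^4}\Big\}f(x)\,dx, \tag{2.4}$$

$$a_n=2(\log N_n)^{1/2},\qquad b_n=(\log N_n)^{1/2}-a_n^{-1}\log(2\pi\log N_n). \tag{2.5}$$

**Theorem 1.** *Suppose either that (a) $k=O(n^{2/3})$, or that (b) (2.3) holds and $k=o(n^{4/5})$. Then $N_n\to\infty$ and*

$$\lim_{n\to\infty}P\{a_n(M_n-b_n)\le\lambda\}=\exp\{-2e^{-\lambda}\}.$$

*Moreover $a_n(M_n^+-b_n)$ and $a_n(M_n^--b_n)$ are asymptotically independent, each with limiting d.f. $\exp\{-e^{-\lambda}\}$.*

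If $k=o(n^{2/3})$, then $N_n\sim(n/k)(F(b)-F(a))$. If (2.3) holds and $k/n^{2/3}\to\infty$, Laplace's method gives $N_n\sim2\sqrt\pi\,\kappa_n^{-1}\sum_i\gamma_i^{-1}$, so that only the modes and antimodes matter.

Let $W$ be a two-sided Brownian motion and $S(s)=W(s+\frac12)-W(s-\frac12)$ the Slepian process. For $c>0$ put

$$\mathcal M(c)=\sup_{t\in R}\ \min_{|v|\le1/2}\Big|S(t+v)+c\Big(tv+\frac{v^2}2+\frac1{24}\Big)\Big|. \tag{2.6}$$

**Theorem 2.** *Assume (2.3).*

*(i) If $\kappa_n\to\kappa\in(0,\infty)$, then $M_n$ converges in law to $\max_i\mathcal M_i(\kappa\gamma_i)$, where the $\mathcal M_i$ are independent copies of $\mathcal M$. For every $c>0$, $\mathcal M(c)$ is finite w.p.1 and $0<P(\mathcal M(c)=0)<1$.*

*(ii) If $\kappa_n\to\infty$, then $M_n/\kappa_n\to\max_i\gamma_i/24$ in probability.*

**Theorem 3.** *Suppose that $\gamma=\min_J|f'|/f^2>0$ and that $\gamma^2k^3/(4n^2\log(n/k))\to\tau^2$, where $0\le\tau\le\infty$. Then, in probability,*

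$$\frac{M_n}{(\log(n/k))^{1/2}}\to\psi(\tau)=\begin{cases}(1-\tau^2)^{1/2},&\tau\le1/\sqrt2,\\ \sqrt2-\tau,&1/\sqrt2\le\tau\le\sqrt2,\\ 0,&\tau\ge\sqrt2.\end{cases}$$

*If $\tau>\sqrt2$, then $M_n=O_p(k^{-1/2}\log n)$.*

**Theorem 4.** *Suppose that $f'$ has no zero in $J$ and that $n^{2/3}\log n\le k=o(n/\log n)$. With $\sigma^2=\int_Jf'^2/f^3\,dx$,*

$$\lim_{n\to\infty}P\{2k^{1/2}M_n-\log(2\sigma^2k^2/n)\le\lambda\}=\exp\{-e^{-\lambda}\}.$$

**Corollary.** *There is a rule, not depending on $f$, such that whenever $f'''$ exists and is bounded on $J_\delta$,*

$$\sup_J|Q_{n,A_n(x)}(x)|=M_n+O_p\big(k^{1/2}(n^{-1}\log n)^{3/7}\big).$$

*For such $f$, its maximal deviation may replace $M_n$ in Theorems 1 and 2.*

## III. Proofs

We first replace the heights by a Slepian process with drift, and then count the places where a whole window of that process lies above a level. For Theorem 4 this approximation is too coarse, and we count instead the gaps in the range of a random walk.

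The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one. Put $w=k/n$ and $\ell(p)=\log f(F^{-1}(p))$. Then $\ell'(F(x))=f'(x)/f^2(x)$ and $|\ell''(F(x_i))|=\gamma_i$. Let

$$T_\pm=\big[(F(a)\mp n^{-1/3})/w,\ (F(b)\pm n^{-1/3})/w\big],$$

and let $T$ stand for either of these intervals. For $t\in T$ and $|v|\le\frac12$ define

$$\theta(t)=\tfrac12k^{1/2}w\,\ell'(wt),\qquad \beta_n(t,v)=-k^{1/2}\log\int_{v-1/2}^{v+1/2}e^{\ell(wt)-\ell(wt+wy)}\,dy.$$

Then $|\theta'|\le C\kappa_n$, and Taylor's formula gives, uniformly,

$$\beta_n(t,v)=2\theta(t)v+\kappa_n\Big[\ell''(wt)\Big(\frac{v^2}2+\frac1{24}\Big)-\frac{\ell'(wt)^2}{24}+o(1)\Big]. \tag{3.1}$$

The approximating processes are

$$G^\pm(t)=\min_{|v|\le1/2}\pm[S(t+v)+\beta_n(t,v)],\qquad H^\pm(t)=\min_{|v|\le1/2}\pm[S(t+v)+2\theta(t)v].$$

By (3.1), $|G^\pm-H^\pm|\le C\kappa_n$. Their values at $t$ depend only on the increments of $W$ in $[t-1,t+1]$.

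We use four known results.

**Proposition 1** (Komlós, Major and Tusnády, 1976). *Independent standard exponential r.v.'s $E_i$, with partial sums $\Gamma_j$, and a Brownian motion $B$ can be constructed so that $\max_{j\le n}|\Gamma_j-j-B(j)|=O(\log n)$ w.p.1.*

**Proposition 2** (Borell–TIS inequality; Adler and Taylor, 2007, Theorem 2.1.1). *If $V$ is a continuous centered Gaussian process on a compact set, with variances at most $s^2$, then $P(\sup V>E\sup V+y)\le e^{-y^2/(2s^2)}$ for $y\ge0$.*

**Proposition 3** (Arratia, Goldstein and Gordon, 1989). *Let $\mathcal E_i$ be finitely many events with probabilities $p_i$. Suppose each $i$ has a set of neighbors $\mathcal N_i\ni i$ such that $\mathcal E_i$ is independent of the family $\{\mathcal E_j:j\notin\mathcal N_i\}$. Then*

$$\Big|P(\text{no }\mathcal E_i\text{ occurs})-e^{-\sum p_i}\Big|\le\sum_i\sum_{j\in\mathcal N_i}p_ip_j+\sum_i\sum_{j\in\mathcal N_i,\,j\ne i}P(\mathcal E_i\cap\mathcal E_j).$$

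**Proposition 4** (waiting time in the M/M/1 queue; Feller, 1971). *Let $0<\mu\le1$ and $\zeta_i=(1+\frac\mu2)E_i'-(1-\frac\mu2)E_i$, where all $E_i,E_i'$ are independent standard exponentials. Put*

$$R_d=-\min_{0\le i\le d}(\zeta_1+\dots+\zeta_i),\qquad \varrho=\frac{2-\mu}{2+\mu}.$$

*Then $P(R_\infty>y)=\varrho\exp\{-(1-\varrho)y/(1-\frac\mu2)\}$ for $y\ge0$.*

Let $L_j(x)=k^{1/2}\log(f_{n,j}/f(x))$, and define $\tilde M_n,\tilde M_n^\pm$ by (2.2) with $L_j$ in place of $Q_{n,j}$.

**Lemma 1.** *Let $\varepsilon_n=k^{-1/2}\log n+(w\log n)^{1/2}$. On a suitable probability space, uniformly in $x\in J$ and $j\in\mathcal A_n(x)$,*

$$L_j(x)=S(t+v)+\beta_n(t,v)+O_p(\varepsilon_n),\qquad t=F_n(x)/w,\quad v=j/k+\tfrac12-t. \tag{3.2}$$

*Furthermore,*

$$\sup_{T_-}G^\pm-O_p(\varepsilon_n)\le\tilde M_n^\pm\le\sup_{T_+}G^\pm+O_p(\varepsilon_n), \tag{3.3}$$

$$\tilde M_n=\max(\tilde M_n^+,\tilde M_n^-,0)+O_p(k^{-1/2}\log n). \tag{3.4}$$

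*Proof.* Take $U_j=F(Y_j)=\Gamma_j/\Gamma_{n+1}$ and $W(s)=-k^{-1/2}B(ks)$. Since $Y_{j+k}-Y_j=\int_{U_j}^{U_{j+k}}e^{-\ell(p)}dp$,

$$L_j(x)=-k^{1/2}\log\frac{U_{j+k}-U_j}{w}-k^{1/2}\log\Big\{\frac1{U_{j+k}-U_j}\int_{U_j}^{U_{j+k}}e^{\ell(F(x))-\ell(p)}dp\Big\}.$$

We have $\Gamma_{n+1}/n=1+O_p(n^{-1/2})$, and $S^2=O_p(\log n)$ uniformly on the range concerned. By Proposition 1 the first term is therefore $S(t+v)+O_p(k^{-1/2}\log n+w^{1/2})$.

In the second term put $p=F(x)+wy$. The end points for $y$ are $v\mp\frac12+O_p((k^{-1}\log n)^{1/2})$, and $F(x)=wt+O_p(n^{-1/2})$. Both partial derivatives of $(p,y)\mapsto e^{\ell(p)-\ell(p+wy)}$ are $O(w)$. Hence this term is $\beta_n(t,v)+O_p(w(\log n)^{1/2})$, which proves (3.2).

The pairs $(t,v)$ form a grid of mesh $1/k$ in $[F_n(a)/w,F_n(b)/w]\times[-\frac12,\frac12]$. The first factor lies between $T_-$ and $T_+$ w.h.p. Over a distance $1/k$, both $S$ and $\beta_n$ vary by $O_p(\varepsilon_n)$ uniformly. This gives (3.3).

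Single spacings in $J_\delta$ are uniformly $O_p(n^{-1}\log n)$, so $L_j-L_{j-1}=O_p(k^{-1/2}\log n)$ uniformly. For each $x$, either all the $L_j(x)$ have one sign, or the sign changes at some step. This gives (3.4). ∎

Since $Q_{n,j}=k^{1/2}(\exp(k^{-1/2}L_j)-1)$, we have $M_n=\tilde M_n+O_p(k^{-1/2}\tilde M_n^2)$, and likewise for $M_n^\pm$. It therefore suffices to prove each theorem for the variables with a tilde.

For $u,\vartheta\ge0$ put

$$K(u,\vartheta)=\tfrac12(u+\vartheta)^2+\tfrac12(u-\vartheta)_+^2,\qquad\text{so that}\quad K(u,\vartheta)\ge u^2+\tfrac12\vartheta^2.$$

**Lemma 2.** *Let $H^\pm$ be formed with any continuous function $\theta$. Let $I$ be an interval of length at most 1 on which $|\theta|\ge\vartheta\ge0$. If $0\le\rho\le1$ and $y=u+\rho\vartheta\ge0$, then*

$$P\Big(\sup_IH^\pm>u\Big)\le C(1+y^2)\exp\{-y^2/(1+\rho^2)\}.$$

*For $u>0$ and $\rho=\min(1,\vartheta/u)$, the exponent is $-K(u,\vartheta)$.*

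*Proof.* If $\vartheta=0$, the case $\rho=0$ implies the others. If $\vartheta>0$, then $\theta$ has one sign on $I$, and by symmetry we take it positive. A minimum does not exceed a weighted mean, so

$$H^+(t)\le\frac{1+\rho}2S(t-\tfrac12)+\frac{1-\rho}2S(t+\tfrac12)-\rho\vartheta.$$

The Gaussian part has variance $(1+\rho^2)/2$. On an interval of length $(1+y^2)^{-1}$ its expected supremum is at most $C(1+y^2)^{-1/2}$. Cover $I$ by such intervals and apply Proposition 2. The case of $H^-$ is symmetric, and the last assertion follows by substitution. ∎

Let $\phi$ be the standard normal density and $\Psi(u)=\int_0^\infty z\phi(u+z)\,dz$, so that $\Psi(u)\sim\phi(u)/u^2$ as $u\to\infty$.

**Lemma 3.** *Let $u,\theta$ be real numbers and $S_\theta(s)=S(s)+2\theta s$. For $0\le d<\frac12$,*

$$P\Big(\max_{0\le t\le d}\min_{|v|\le1/2}S_\theta(t+v)>u\Big)=\Pi(u,\theta)+\int_0^d\phi(u+\theta-2\theta t)\,\Psi(u-\theta-2\theta t)\,dt, \tag{3.5}$$

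*where*

$$\Pi(u,\theta)=\int_0^\infty\!\!\int_0^\infty\phi(u+\theta+y)\phi(u-\theta+z)(1-e^{-yz})\,dy\,dz\le\Psi(u+\theta)\Psi(u-\theta). \tag{3.6}$$

*Proof.* Fix $t$ and put $u_1=u+\theta-2\theta t$ and $u_2=u-\theta-2\theta t$. The values $y,z$ of $S_\theta-u$ at $t-\frac12$ and $t+\frac12$ have joint density $\phi(u_1+y)\phi(u_2+z)$. Given these values, the path between them is a Brownian bridge with variance parameter 2. Indeed, its mean is linear, and its covariance at distances $r\le r'$ from the left end is

$$1-(r'-r)-(1-r)(1-r')-rr'=2r(1-r').$$

For $y,z>0$ this bridge stays positive with probability $1-e^{-yz}\le yz$. This proves the inequality in (3.6) and the case $d=0$, which for $\theta=0$ is due to Slepian (1961).

Let $\nu_r$ be the $N(0,2r)$ density. By time reversal and the first passage density, the distance of the last zero from the left end has, on the event $z>0$, the defective density

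$$\int_{-\infty}^\infty\nu_r(y)\Big\{\phi(u_1+y)\int_0^\infty\phi(u_2+z)\frac{z\,\nu_{1-r}(z)}{(1-r)\nu_1(z-y)}\,dz\Big\}dy,\qquad 0<r<1. \tag{3.7}$$

For $r\le\frac12$ and bounded $u_1,u_2$, the integrand in braces, including the factor $\phi(u_1+y)$, is at most

$$Cz\exp\{-\tfrac14(y+z)^2-\tfrac14z^2+C|y|+Cz\}.$$

The expression in braces is thus bounded and jointly continuous in $(r,y,u_1,u_2)$. Hence (3.7) tends to $\phi(u_1)\Psi(u_2)$ as $r\to0$, uniformly for $0\le t\le d$.

Now let $d>0$ and $\eta=d/l$ with $l$ a large integer. For $-1\le i<l$, let $\mathcal E_i$ be the event that $S_\theta>u$ on $[(i+1)\eta-\frac12,\ i\eta+\frac12]$. All these intervals contain 0, so the indices for which $\mathcal E_i$ occurs are consecutive. Therefore

$$P\Big(\bigcup_i\mathcal E_i\Big)=P(\mathcal E_{-1})+\sum_{i=0}^{l-1}P(\mathcal E_i\setminus\mathcal E_{i-1}).$$

The $i$th summand is the integral of (3.7) over $0<r<\eta$, with $t=i\eta$. So the right side tends to that of (3.5) as $l\to\infty$. By continuity of the paths, the left side tends to that of (3.5) for all but countably many $u$. The right side of (3.5) is continuous in $u$ and the left side is monotone, so equality holds for all $u$. ∎

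**Lemma 4.** *Let $m=\lceil w^{-2}(\log n)^2\rceil$. In the notation of Proposition 4, the following hold uniformly for $cw\le\mu\le Cw$.*

*(i) $P(\zeta_1+\dots+\zeta_i\le i\mu/2\text{ for some }i\ge m)$ tends to zero faster than any power of $1/n$.*

*(ii) $E\exp\{-R_m/(1+\frac\mu2)\}\sim2\mu$.*

*(iii) For fixed $A$ and $0\le d\le m$, $P(R_d\le A\log n)\le C(\log n)^2(1+d)^{-1/2}$. The same bound holds for the walk with steps $-\zeta_i$.*

*Proof.* Chernoff's inequality gives $P(\zeta_1+\dots+\zeta_i\le i\mu/2)\le e^{-ci\mu^2}$, and (i) follows by summation. By (i) we may replace $R_m$ by $R_\infty$ in (ii). Proposition 4 then gives the value $1-\varrho^2\sim2\mu$.

For (iii) let $d\ge1$. Increase $\mu$ to $\mu'=Cd^{-1/2}\log n$, which can only decrease $R_d$. If $\mu'>1$, the bound is trivial. Otherwise $P(R_d\ne R_\infty)\le\sum_{i>d}e^{-ci\mu'^2}$ is smaller than any power of $1/n$, and $P(R_\infty\le A\log n)\le C\mu'\log n$. Finally, $-\zeta_i$ is stochastically smaller than $\zeta_i$. ∎

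*Proof of Theorem 1.* In case (a), $\theta$ is bounded and $\kappa_n=O(w)$. Under (2.3), with $t_i=F(x_i)/w$,

$$c\kappa_n\min_i|t-t_i|\le|\theta(t)|\le C\kappa_n\min_i|t-t_i|,\qquad t\in T. \tag{3.8}$$

In both cases, for each fixed $s>0$,

$$\int_Te^{-s\theta^2}dt\asymp(w+\kappa_n)^{-1},\qquad \int_Te^{-\theta^2}dt\sim N_n. \tag{3.9}$$

Thus $N_n\to\infty$ and $a_n\kappa_n\to0$. Also $a_n\varepsilon_n\to0$. By Lemma 1 it suffices to find the limit of $P(\sup_TH^+\le u_+,\ \sup_TH^-\le u_-)$, where $u_\pm=b_n+\lambda_\pm/a_n$. Write $u=b_n$. By (2.5),

$$N_n\,e^{-u_\pm^2}/(2\pi u^2)\to e^{-\lambda_\pm}. \tag{3.10}$$

Cut $T$ into alternating long and short intervals, of lengths $d=u^{-3/2}$ and $d'=u^{-5/3}$. An incomplete last interval is negligible by Lemma 2. Call an interval *flat* if $|\theta|\le\log u$ at its left end, and let $\mathcal E_I^\pm=\{\sup_IH^\pm>u_\pm\}$.

(i) *Intervals that are not flat.* Take a second partition of $T$, into pieces of length between $\frac12$ and 1. On a piece that meets a non-flat interval, $|\theta|\ge\log u-2$. By Lemma 2 and $K\ge u^2+\vartheta^2/2$, the probability of an exceedance on some such piece is at most

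$$Cu^2e^{-u^2}e^{-(\log u-2)^2/4}\int_Te^{-\theta^2/8}dt\le Cu^4e^{-(\log u-2)^2/4}\to0.$$

By (3.9), these pieces also contribute only $o(N_n)$ to $\int_Te^{-\theta^2}dt$.

(ii) *One flat interval.* Let $I$ be flat, with left end $t_0$. For $t\in I$,

$$H^\pm(t)=\min_{|v|\le1/2}\pm[S(t+v)+2\theta(t_0)(t-t_0+v)]+O(d\log u),$$

and $ud\log u\to0$. Apply Lemma 3. Since $u^2d'\to\infty$, (3.6) shows that $\Pi$ is negligible beside the integral in (3.5). Hence, uniformly over flat intervals of either length,

$$P(\mathcal E_I^\pm)\sim\frac{e^{-u_\pm^2}}{2\pi u^2}\int_Ie^{-\theta^2}dt.$$

By (3.10) and $d'/d\to0$, these probabilities sum to $o(1)$ over the short flat intervals, and to $e^{-\lambda_\pm}+o(1)$ over the long ones.

(iii) *Pairs of long flat intervals.* Let $V(t)=\frac12[W(t+1)-W(t-1)]$. Averaging over $v=\pm\frac12$ cancels the drift and gives $H^\pm\le\pm V$. Also $\operatorname{Cov}(V(t),V(t'))=\frac14(2-|t-t'|)_+$. So $\frac12(V(t)+V(t'))$ has variance at most $\frac12(1-d'/4)$ when $|t-t'|\ge d'$, while $\frac12(V(t)-V(t'))$ always has variance at most $\frac14$.

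On a product of two long intervals, the expected suprema of these fields are $O(d^{1/2})$. By Proposition 2, any two distinct events $\mathcal E_I^\pm$ occur together with probability at most

$$\exp\{-u^2-\tfrac14u^{1/3}+Cu^{1/4}\}.$$

Call two events neighbors if their intervals are within distance 2. Each event has $O(1/d)$ neighbors. There are at most $CN_ne^{(\log u)^2}/d$ events, and $N_n\asymp u^2e^{u^2}$. Both sums in Proposition 3 therefore tend to zero.

The required limit is thus $\exp\{-e^{-\lambda_+}-e^{-\lambda_-}\}$. The statement for $M_n$ follows from (3.4). ∎

*Proof of Theorem 2.* Use (3.8), the bound $G^\pm\le H^\pm+C\kappa_n$, and Lemma 2 with $\rho=1$ and $u=-C\kappa_n$. For large $R$, the probability that $G^\pm(t)>0$ at some $t\in T$ with $\min_i|t-t_i|\ge R$ is at most

$$C\sum_{l\ge R-1}(1+y_l^2)e^{-y_l^2/2},\qquad y_l=\kappa_n(cl-C).$$

This tends to zero as $R\to\infty$, uniformly for large $n$. The same argument with $\theta(t)=ct/2$ shows that w.p.1 the minimum in (2.6) vanishes for all large $|t|$. In particular $\mathcal M(c)$ is finite.

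By continuity in $v$,

$$\max(G^+(t),G^-(t),0)=\min_{|v|\le1/2}|S(t+v)+\beta_n(t,v)|.$$

By (3.1), uniformly for $|t|\le R$,

$$\kappa_n^{-1}\beta_n(t_i+t,v)\to\ell''(F(x_i))\big(tv+\tfrac12v^2+\tfrac1{24}\big).$$

The parts of $S$ near different $t_i$ are independent for large $n$, the process $S$ is stationary and symmetric, and $\varepsilon_n=o(\kappa_n)$. Letting $n\to\infty$ and then $R\to\infty$ gives the convergence in (i). It also gives (ii), because $\sup_t\min_v|tv+\frac12v^2+\frac1{24}|=\frac1{24}$. Here $v=0$ gives the upper bound and $t=0$ the lower.

We have $P(\mathcal M(c)>0)\ge\Pi(0,0)>0$. To find the atom, let $e(s)$ be $-c/10$ times the length of $[s-\frac12,s+\frac12]\cap[-4,4]$. This is the shift of $S$ caused by adding the drift $-c/10$ to $W$ on $[-4,4]$. The process $S(s)/(1+|s|)$ is a centered Gaussian element of the separable space $C_0(R)$, so every ball about 0 has positive probability. By the Cameron–Martin theorem, so has the event

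$$|S(s)-e(s)|\le c(1+|s|)/100\quad\text{for all }s.$$

On this event, consider the expression inside the absolute value in (2.6). For $|t|\le2$ it is negative at $v=0$ and positive at one of $v=\pm\frac12$. For $|t|\ge2$ it has opposite signs at $v=\pm\frac12$. Hence $\mathcal M(c)=0$. ∎

*Proof of Theorem 3.* Put $\Lambda=(\log(1/w))^{1/2}$ and $\theta_*=\min_T|\theta|$, so that $\theta_*/\Lambda\to\tau$.

First let $\tau<\infty$. Then $\kappa_n$ and $\varepsilon_n$ tend to zero, so we may work with $H^\pm$. If $s>\psi(\tau)$, then $K(s,\tau)>1$. Lemma 2, summed over $O(1/w)$ intervals, gives $\sup_TH^\pm\le s\Lambda$ w.h.p.

If $0<s<\psi(\tau)$, choose $\tau'>\tau$ with $K(s,\tau')<1$. Then $|\theta|\le\tau'\Lambda$ on a subinterval of $T$ of length at least $c/w$. For $u,\theta\ge0$, restricting the integral (3.6) to $1\le y\le2$ and $1\le z-(\theta-u)_+\le2$ gives

$$\Pi(u,\pm\theta)\ge\exp\{-K(u,\theta)-C(1+u+\theta)\}.$$

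At points of the subinterval spaced 2 apart, the events $H^+(t)>s\Lambda$ are thus independent, with probabilities at least $w^{K(s,\tau')+o(1)}$. One of them occurs w.h.p.

Now let $\sqrt2<\tau\le\infty$. Then $\kappa_n+\varepsilon_n=o(\theta_*)$. For small $\eta>0$, Lemma 2 with $\rho=1$ gives

$$P\Big(\sup_TH^\pm>-\eta\theta_*\Big)\le Cw^{-1}\theta_*^2\exp\{-\tfrac12(1-\eta)^2\theta_*^2\}\to0.$$

Hence both $\tilde M_n^\pm$ are negative w.h.p., and (3.4) completes the proof. ∎

*Proof of Theorem 4.* After a reflection and a reduction of $\delta$, we may assume $f'<0$ on $J_\delta$. Put

$$Z_j=-k\log f_{n,j},\quad z(x)=-k\log f(x),\quad \mu_j=w|\ell'(j/n)|,\quad g=\log(2\sigma^2k^2/n)+\lambda.$$

Thus $k^{1/2}L_j(x)=z(x)-Z_j$. Let $m$ be as in Lemma 4. The assumptions on $k$ give

$$m=o(k),\qquad (k^{-1}\log n)^{1/2}=o(w),\qquad wg\to0,\qquad w^2e^{-g}\asymp n^{-1}.$$

Let $\mathcal I_\pm$ be the set of integers between $nF(a)\mp2k$ and $nF(b)\pm2k$.

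(i) *Comparison with random walks.* By the mean value theorem,

$$Z_i-Z_{i-1}=k\,[(Y_{i+k}-Y_{i+k-1})-(Y_i-Y_{i-1})]/D_i,$$

where $D_i$ lies between the lengths of blocks $i-1$ and $i$. Put $q_i=e^{-\ell(U_i)}/\Gamma_{n+1}$. Uniformly in $i$, the two spacings are $q_iE_{i+k}(1+\mu_i+o_p(w))$ and $q_iE_i(1+o_p(w))$, while $D_i=kq_i(1+\frac12\mu_i+o_p(w))$. Hence

$$Z_i-Z_{i-1}=(1+\tfrac12\mu_i+o_p(w))E_{i+k}-(1-\tfrac12\mu_i+o_p(w))E_i.$$

There are therefore constants $\eta_n\to0$ such that w.h.p., for all $j\in\mathcal I_+$ and $|i-j|\le2m$,

$$\zeta^-_{j,i}\le Z_i-Z_{i-1}\le\zeta^+_{j,i}. \tag{3.11}$$

Here $\zeta_{j,i}^\pm=(1+\frac\mu2)E_{i+k}-(1-\frac\mu2)E_i$ with $\mu=(1\pm\eta_n)\mu_j$. For fixed $j$ and a fixed sign these variables are i.i.d., since $4m<k$. W.h.p. all of them are at most $C\log n$ in absolute value.

Apply Lemma 4(i) to stretches of between $m$ and $2m$ steps, and add. W.h.p., for indices in $\mathcal I_+$,

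$$Z_{j+i}-Z_j\ge cwi\ge c(\log n)^2\qquad\text{whenever } i\ge m. \tag{3.12}$$

(ii) *Reduction to gaps.* By (3.2), w.h.p. for all $x\in J$ we have $Z_j-z(x)\ge ckw$ at the index with $v$ nearest $\frac14$, and $Z_j-z(x)\le-ckw$ at the index with $v$ nearest $-\frac14$. By (3.12), $Z_j-z(x)$ then exceeds $c(\log n)^2$ to the right of $\mathcal A_n(x)$, and is below $-c(\log n)^2$ to its left. Since steps are at most $C\log n$, the value $Z_j$ nearest to $z(x)$ has $j\in\mathcal A_n(x)$. So

$$k^{1/2}\tilde M_n=\sup_{x\in J}\operatorname{dist}(z(x),\mathcal Z),\qquad \mathcal Z=\{Z_j:j\in\mathcal I_+\}. \tag{3.13}$$

Call a bounded component of the complement of $\mathcal Z$ a *gap*. The sequence $Z_j$ starts below and ends above any gap that meets $z(J)$, and so crosses it an odd number of times.

(iii) *Long gaps are crossed once.* Suppose that such a gap is longer than $g$ and is crossed at least three times. Let the first three crossings be the steps ending at $j$, $j+d_1$ and $j+d_1+d_2$. By (3.12), $d_1+d_2\le m$.

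Each crossing step exceeds $g$ in size, and both its ends are within $C\log n$ of the gap. Consider the following five stretches:

- the $m$ steps before the first crossing;
- the first and the last $\lfloor(d_1-1)/2\rfloor$ steps between the first two crossings;
- the first and the last $\lfloor(d_2-1)/2\rfloor$ steps between the second and third crossings.

Read away from the adjacent crossing, each stretch stays on one side of the gap. It therefore never advances more than $C\log n$ towards the gap.

By (3.11), these requirements imply independent events for the $\zeta^\pm_{j,i}$. Each crossing has probability $O(e^{-g})$, and each stretch is bounded by Lemma 4(iii). The total probability is at most

$$(\log n)^C\,n\,w\,e^{-3g}\sum_{d_1,d_2\le m}\frac1{d_1d_2}\le(\log n)^C\,\frac{n^3}{k^5}\to0.$$

Now put

$$\Delta_j=\min_{0\le i\le m}Z_{j+i}-\max_{0\le i\le m}Z_{j-1-i}.$$

A gap meeting $z(J)$ that is crossed only at step $j$ has length $\Delta_j$, by (3.12). Conversely, if $j\in\mathcal I_-$ and $\Delta_j>0$, then $\Delta_j$ is the length of a gap, and by (ii) this gap lies in $[z(a),z(b)]$. Since $z$ is continuous, (3.13) shows that, outside an event of probability $o(1)$,

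$$\Big\{\max_{\mathcal I_-}\Delta_j>g\Big\}\subset\{2k^{1/2}\tilde M_n>g\}\subset\Big\{\max_{\mathcal I_+}\Delta_j>g\Big\}. \tag{3.14}$$

(iv) *Counting the gaps.* The variable $\Delta_j$ is an increasing function of the steps. By (3.11) it lies between the variables $\Delta_j^\pm$ formed from the $\zeta_{j,i}^\pm$. Each of these has the form $\zeta-R_m'-R_m''$, where the three terms are independent and $R_m',R_m''$ are copies of $R_m$. For $y\ge0$,

$$P(\zeta>y)=\tfrac12(1+\tfrac\mu2)e^{-y/(1+\mu/2)}.$$

Lemma 4(ii) gives $P(\Delta_j^\pm>g)\sim2\mu_j^2e^{-g}$, uniformly in $j$. The sum over either $\mathcal I_+$ or $\mathcal I_-$ is asymptotic to

$$2nw^2e^{-g}\int_{F(a)}^{F(b)}\ell'(p)^2dp=e^{-\lambda}.$$

Fix the sign and apply Proposition 3 to the events $\{\Delta_j^\pm>g\}$. Indices at distance $d$ are neighbors if $d\le2m$ or $|d-k|\le2m$. The first sum is $O(m/n)$.

If $|d-k|\le2m$, one event is increasing and the other decreasing in the exponentials they share. By the inequality of Harris (1960) they are negatively correlated, so these pairs also contribute $O(m/n)$.

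If $1\le d\le2m$, discard the possibility that one of the two central steps exceeds $C\log n$. For large $C$ it has probability $O(n^{-3})$. Both steps must then exceed $g$, and all four variables $R_m$ must be at most $C\log n$. Shorten the two inner walks to $\lfloor(d-1)/2\rfloor$ steps, which makes these six conditions independent. By Lemma 4(iii) their joint probability is at most $(\log n)^Ce^{-2g}w^2/d$. The sum over $j$ and $d$ is at most $(\log n)^Ce^{-g}\to0$.

Both outer events in (3.14) therefore have limiting probability $1-\exp\{-e^{-\lambda}\}$. ∎

*Proof of the Corollary.* Take a smooth compactly supported kernel with integral one and vanishing first and second moments, and the bandwidth $(n^{-1}\log n)^{1/7}$. The resulting kernel estimate $\hat f$ satisfies $\sup_J|\hat f-f|=O_p((n^{-1}\log n)^{3/7})$, by Taylor's formula and Stute (1982). Let $A_n(x)$ be the first index in $\mathcal A_n(x)$ that minimizes $|f_{n,j}-\hat f(x)|$. For every $j\in\mathcal A_n(x)$,

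$$|f_{n,A_n(x)}-f(x)|\le|f_{n,j}-f(x)|+2|\hat f(x)-f(x)|.$$

This gives the stated remainder. It is $O_p(n^{-1/36})$ if $k=O(n^{4/5})$, and $o_p(\kappa_n)$ if $\kappa_n\to\infty$. ∎

*Remark 1.* The gain requires looking at the spacings. Suppose that $k=O(n^{4/5})$ and that $A_n(x)$ is a nonrandom function of $F_n(x)$, as it is for fixed $\alpha$. By (3.2), the logarithmic deviations at even integers $t$ are, up to $o_p(1)$, independent normal variables of variance one. Whatever their means, the maximal deviation is at least $(1-o_p(1))(2\log(n/k))^{1/2}$.

*Remark 2.* Theorem 1 yields a confidence band that needs no preliminary estimate. Let $\underline f_n(x)$ and $\overline f_n(x)$ be the least and greatest of the $f_{n,j}$, $j\in\mathcal A_n(x)$, and let $u=b_n+\lambda/a_n$. Under the conditions of that theorem,

$$P\Big\{\frac{\underline f_n(x)}{1+uk^{-1/2}}\le f(x)\le\frac{\overline f_n(x)}{1-uk^{-1/2}}\ \text{ for all }x\in J\Big\}\to\exp\{-2e^{-\lambda}\}.$$

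If $k=o(n^{2/3})$, then $N_n$ may be replaced by $(n/k)(F_n(b)-F_n(a))$. The width at a fixed point is then asymptotically $1/\sqrt2$ times that of the Liu–Van Ryzin band with the same $k$. To first order this is the effect of doubling $k$, in agreement with the bound $H^\pm\le\pm V$.

*Remark 3.* The relative error in Theorem 4 is $o_p(n^{-1/2})$. That theorem describes the best block, and we do not claim that the block can be found without knowing $f$. When $f'$ has no zero and $n^{2/3}\ll k<n^{2/3}\log n$, we have only Theorem 3 and no limit distribution.

## IV. Hazard Rate Estimation

By (2.1), $F(b)<1$. Following Liu and Van Ryzin (1986), estimate the hazard rate $h=f/(1-F)$ by

$$h_{n,j}(x)=f_{n,j}/(1-F_n(x)),\qquad j\in\mathcal A_n(x). \tag{4.1}$$

**Theorem 5.** *Theorems 1–4 remain true, with the same conditions on $f$ and $k$ and the same constants, when $Q_{n,j}(x)$ in (2.2) is replaced by $k^{1/2}(h_{n,j}(x)/h(x)-1)$.*

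*Proof.* Put

$$r_n(x)=\log\frac{1-F(x)}{1-F_n(x)},$$

which is $O_p(n^{-1/2})$ uniformly on $J$. The replacement adds $k^{1/2}r_n(x)=O_p(w^{1/2})$ to $L_j(x)$, and this term does not depend on $j$. Lemma 1 therefore holds unchanged, and Theorems 1–3 follow.

In Theorem 4 this term is not negligible, since the error of $F_n$ exceeds the deviation being studied. However, the set $\mathcal Z$ is unchanged, and $z$ is merely replaced by $z^*=z+kr_n$. Since $\sup_J|kr_n|=o_p(kw)$, step (ii) of that proof holds for $z^*$.

The continuity of $z$ was used only in (3.14), to reach the midpoint of a gap. The function $z^*$ is continuous apart from jumps that are uniformly $O_p(w)$. It thus comes within $O_p(w)$ of every point of $[z^*(a),z^*(b)]$. Hence (3.14) holds with $g+o(1)$ in its first event, and the limit is the same. ∎

## References

- Adler, R.J., Moldavskaya, E., Samorodnitsky, G.: On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* **42**, 1020–1053 (2014)
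- Adler, R.J., Taylor, J.E.: *Random Fields and Geometry.* New York: Springer (2007)
- Arratia, R., Goldstein, L., Gordon, L.: Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25 (1989)
- Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095 (1973)
- Chernozhukov, V., Chetverikov, D., Kato, K.: Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818 (2014)
- Dębicki, K., Hashorva, E., Ji, L.: On Parisian ruin over a finite-time horizon. *Sci. China Math.* **59**, 557–572 (2016)
- Deheuvels, P., Mason, D.M.: Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20**, 1248–1287 (1992)
- Einmahl, J.H.J., Gantner, M., Sawitzki, G.: Asymptotics of the shorth plot. *J. Statist. Plann. Inference* **140**, 3003–3012 (2010)
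- Feller, W.: *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley (1971)
- Giné, E., Nickl, R.: Confidence bands in density estimation. *Ann. Statist.* **38**, 1122–1170 (2010)
- Harris, T.E.: A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13–20 (1960)
- Hashorva, E., Novikov, S.: High minima of Gaussian processes: overshoots and minimizer locations. arXiv:2607.20714 (2026)
- Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **34**, 33–58 (1976)
- Liu, R.Y., Van Ryzin, J.: The limiting distribution of the maximal deviation of a density estimate and a hazard rate estimate. *Probab. Theory Relat. Fields* (1986)
- Mack, Y.P.: On a goodness-of-fit problem of some nonparametric density estimates. *Scand. J. Statist.* **9**, 179–182 (1982)
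- Slepian, D.: First passage time for a particular Gaussian process. *Ann. Math. Statist.* **32**, 610–612 (1961)
- Stute, W.: A law of the logarithm for kernel density estimators. *Ann. Probab.* **10**, 414–422 (1982)
- Van Ryzin, J.: A histogram method of density estimation. *Comm. Statist.* **2**, 493–506 (1973)
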